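# Completeness without Reduction for Dynamic Epistemic Logic with Communication Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benevides and Lima extended Action Model Logic with CCS-style concurrency and communication, and argued for completeness and decidability by a reduction to S5. We prove both results directly. The states of a model are labelled by maximal consistent sets, and the labels are carried into each product update. One induction on the length of formulas and programs then gives completeness and the finite model property together, with no translation, weighted complexity measure or bisimulation. We treat the whole language over initial S5 models, reading deadlock and unmatched communications as actions that cannot be executed. The published axiom system is not sound as printed. We prove soundness and completeness for a subsystem, which implies the published completeness theorem.

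## 1 Introduction

Epistemic Logic describes what agents know [8], and Dynamic Epistemic Logic describes how announcements and other events change it [12, 9, 3]. In the logic DELWCA of Benevides and Lima [5], the events are scheduled by finite processes in the style of CCS [11], and each synchronization is a private announcement. Their main result is completeness, accompanied by claims of soundness and decidability.

Three methods are in use for theorems of this kind.

- *Reduction from the outside in* [7] is the method of [5]. It needs a translation, a weight on formulas and programs, inequalities between weights (ten in [5]), and an induction showing that each formula is provably equivalent to its translation. Soundness and the completeness of S5 then finish the proof.
- *Reduction from the inside out* (see [6, 4]) is the shortest method we know of. It avoids weights by using two inductions: one eliminates a single action in front of a static formula, and the other eliminates all actions by replacement of equivalents. It too continues through soundness and the completeness of S5, whose truth lemma is a third induction.
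- *Canonical model proofs* avoid the translation. Wang and Cao [14] and Wang and Aucher [13] prove a truth lemma for an auxiliary semantics, and then compare the two semantics by bisimulation. For arbitrary announcements, Balbiani and van Ditmarsch [1] use the intended semantics and a specially designed order on formulas.

Our proof is the textbook finite model proof for S5 itself, with two more cases in its truth lemma and one more lemma, which needs no induction. Thus the last of the three inductions of inside-out reduction suffices on its own. The only result we quote is Lindenbaum's lemma.

*Example.* Ann tells Bob a secret while Cathy notices nothing. Cathy may now be wrong about what Bob knows, so the updated model cannot in general be found inside a canonical S5 model. We can nevertheless label it. If the state $s$ carries a set of formulas $\Gamma$, we give the state $(s,e)$ the set $\{\varphi : [e]\varphi\in\Gamma\}$. The four action model axioms say that the new labels behave correctly for atoms, negation, conjunction and knowledge. So if the truth lemma is stated for *all* labelled models, the case $[e]\varphi$ follows from the case $\varphi$, without looking inside $\varphi$.

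This operation on sets of formulas is not new: it underlies the proofs in [9, 14, 13], which are the closest to ours. Finite models for dynamic epistemic logics were obtained by filtration, after term rewriting, in [3]. Our contribution is to put the labels on the product itself, and to let the same induction collect the finitely many formulas that a countermodel must get right.

Sections 2 and 3 fix notation for Epistemic Logic and Action Models. Section 4 presents DELWCA and states the theorem, and Section 5 concludes. The appendices contain the proofs.

## 2 Multi-Agent Epistemic Logic

### 2.1 Language and Semantics

Fix a countable set $\Phi$ of proposition symbols and a set $\mathcal A=\{1,\dots,n\}$ of agents. Epistemic formulas are built from $\Phi$ and $\top$ by $\neg$, $\wedge$ and $K_i$ for $i\in\mathcal A$. The connectives $\to$ and $\leftrightarrow$ and the constant $\bot=\neg\top$ are abbreviations. An empty conjunction is $\top$.

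**Definition 2.1.** A *model* $\mathcal M=(S,(R_i)_{i\in\mathcal A},V)$ consists of a set $S$, binary relations $R_i$ on $S$, and a valuation $V:\Phi\to 2^S$. It is an *S5 model* if every $R_i$ is an equivalence relation. We put $\mathcal M,s\models p$ iff $s\in V(p)$, interpret the Boolean connectives classically, and put $\mathcal M,s\models K_i\varphi$ iff $\mathcal M,t\models\varphi$ whenever $sR_it$.

We allow $S$ to be empty, which has no effect on validity.

### 2.2 Axiomatization

Axioms are numbered as in Section 5.4.1 of [5].

- (i) Instances of propositional tautologies
- (ii) $K_i(\varphi\to\psi)\to(K_i\varphi\to K_i\psi)$
- (iii) $K_i\varphi\to\varphi$
- (iv) $K_i\varphi\to K_iK_i\varphi$
- (v) $\neg K_i\varphi\to K_i\neg K_i\varphi$

## 3 Action Models

### 3.1 Language and Semantics

**Definition 3.1.** An *action model* $\mathsf E$ is a finite set of events, with a binary relation $\sim_i$ for each agent and a formula $\mathsf{pre}(e)$ for each event. A *rooted* action model is a pair $(\mathsf E,e)$ with $e\in\mathsf E$.

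**Definition 3.2.** The states of the *product* $\mathcal M\otimes\mathsf E$ are the pairs $(s,e)$ with $\mathcal M,s\models\mathsf{pre}(e)$. Agent $i$ relates $(s,e)$ to $(t,f)$ iff $sR_it$ and $e\sim_i f$. The state $(s,e)$ satisfies the same proposition symbols as $s$. Writing $[e]$ for the modality $[(\mathsf E,e)]$, we put

$$\mathcal M,s\models[e]\varphi\quad\text{iff}\quad \mathcal M,s\models\mathsf{pre}(e)\ \text{ implies }\ \mathcal M\otimes\mathsf E,(s,e)\models\varphi. \tag{1}$$

### 3.2 Axiomatization

- (vi) $[e]p\leftrightarrow(\mathsf{pre}(e)\to p)$
- (vii) $[e]\neg\varphi\leftrightarrow(\mathsf{pre}(e)\to\neg[e]\varphi)$
- (viii) $[e](\varphi\wedge\psi)\leftrightarrow([e]\varphi\wedge[e]\psi)$
- (ix) $[e]K_i\varphi\leftrightarrow\big(\mathsf{pre}(e)\to\bigwedge_{e\sim_i f}K_i[f]\varphi\big)$

## 4 Dynamic Epistemic Logic with Communication Actions

### 4.1 Process Calculus

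An *action* $\alpha$ is a rooted action model or a *communication action*, that is, an input $c$ or an output $\overline c(\psi)$. The available action models, each with any of its events as root, are those of a fixed finite set and the following.

- The *private message* $\tau_{ij}(\psi)$ has a root $e$ with precondition $\psi$ and a second event $f$ with precondition $\top$. Agents $i$ and $j$ have the identity relation, and every other agent has $\{(e,f),(f,f)\}$.
- *Deadlock* $\mathbf 0$ has one event, related to itself for every agent, with precondition $\bot$.

**Definition 4.1.** Sequential programs $\eta$ and programs $\pi$ are given by

$$\eta::=\alpha\mid\alpha.\eta\mid\eta;\eta\mid\eta+\eta,\qquad \pi::=\eta\mid\alpha.\pi\mid\pi;\pi\mid\pi+\pi\mid\eta_1\parallel\dots\parallel\eta_n.$$

The last constructor is absent when $n=1$.

Sequential programs have the transitions $\alpha\xrightarrow{\alpha}\surd$ and $\alpha.\eta\xrightarrow{\alpha}\eta$. Moreover, $\eta\xrightarrow{\alpha}\eta'$ yields

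$$\eta;\zeta\xrightarrow{\alpha}\eta';\zeta,\qquad \eta+\zeta\xrightarrow{\alpha}\eta',\qquad \zeta+\eta\xrightarrow{\alpha}\eta'.$$

Here $\surd$ marks termination. We read $\surd;\zeta$ as $\zeta$ and $\alpha.\surd$ as $\alpha$. Components of a parallel composition may be $\surd$, and if all are, the composition is $\surd$.

**Definition 4.2.** A parallel composition $\rho$ has a *step* $(\alpha,\rho')$ in two situations:

1. One component performs an action $\alpha$ that is not a communication action.
2. Component $i$ performs $\overline c(\psi)$, another component $j$ performs $c$, and $\alpha=\tau_{ij}(\psi)$.

In both, $\rho'$ results from replacing the components that moved by the targets of their transitions. The *expansion* $Exp(\rho)$ is the sum of the programs $\alpha.\rho'$ over the finitely many steps, in a fixed order. It is $\mathbf 0$ if there are no steps.

### 4.2 Language and Semantics

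**Definition 4.3.** The formulas of DELWCA are

$$\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid[\pi]\varphi.$$

We take $[\pi]$ as primitive, as the axioms and the completeness proof of [5] do, and $\langle\pi\rangle$ abbreviates $\neg[\pi]\neg$. Formulas, programs and actions are finite expressions generated together, so preconditions and messages may contain programs.

The *length* of an expression is its number of symbols, ignoring $\surd$ and parentheses. A rooted action model is written as one symbol followed by its preconditions. We have:

$$\text{if }(\alpha,\rho')\text{ is a step of }\rho,\text{ then }\alpha\text{ and }\rho'\text{ are both shorter than }\rho. \tag{2}$$

Indeed, a transition deletes at least one action and adds nothing that counts. The action $\alpha$ is either a proper part of $\rho$ or some $\tau_{ij}(\psi)$. In the latter case it has two symbols more than $\psi$, while $\rho$ contains $\psi$, $\overline c$, $c$ and $\parallel$.

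**Convention.** In [5] a communication action may not be executed alone, and no separate axiom is given for such an action or for $\mathbf 0$. In the semantics and the axioms, we regard a communication action outside a parallel composition, like $\mathbf 0$, as a one-event action model with precondition $\bot$. Thus (1) and (vi)–(ix) apply to every action.

**Definition 4.4.** A program denotes a relation $[\![\pi]\!]$ between rooted models. The action $(\mathsf E,e)$ leads from $(\mathcal M,s)$ to $(\mathcal M\otimes\mathsf E,(s,e))$ if $\mathcal M,s\models\mathsf{pre}(e)$, and nowhere otherwise. Prefix and sequencing denote relational composition, $+$ denotes union, and $[\![\rho]\!]=[\![Exp(\rho)]\!]$ for a parallel composition $\rho$. The formula $[\pi]\varphi$ holds at $(\mathcal M,s)$ iff $\varphi$ holds at all its $[\![\pi]\!]$-successors. We write $\models\varphi$ if $\varphi$ holds at every state of every S5 model.

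This recursion is well founded by (2). The clause for $\rho$ is that of Section 5.4 of [5]. Sequencing is described there by composing action models, which gives an isomorphic result under $((s,e),f)\mapsto(s,(e,f))$.

**Remark 4.5.** The translation in [5], unlike its semantics, treats $\mathbf 0$ as doing nothing. To obtain that reading, give $\mathbf 0$ the precondition $\top$. Our proofs apply unchanged.

### 4.3 Axiomatization

The system of [5] has the axioms (i)–(ix), for all formulas of the language, together with:

- (x) $[\pi](\varphi\to\psi)\to([\pi]\varphi\to[\pi]\psi)$
- (xi) $[\pi_1][\pi_2]\varphi\leftrightarrow[\pi_1;\pi_2]\varphi$
- (xii) $[\pi_1+\pi_2]\varphi\leftrightarrow([\pi_1]\varphi\wedge[\pi_2]\varphi)$
- (xiii) $[\alpha.\pi]\varphi\leftrightarrow[\alpha][\pi]\varphi$
- (xiv) $[\alpha.\pi]\varphi\leftrightarrow(\mathsf{pre}(\alpha)\to[\pi]\varphi)$
- (xv) $[\rho]\varphi\leftrightarrow[Exp(\rho)]\varphi$, for parallel compositions $\rho$

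Its rules are modus ponens and the generalizations $\varphi/K_i\varphi$ and $\varphi/[\pi]\varphi$. It is unsound for two reasons.

**Example 4.6.** Take two states $u,v$, with $p$ true only at $u$ and all relations universal. Let $\alpha=\tau_{12}(p)$ and $\beta=\tau_{12}(\top)$. At $u$, the formula $[\alpha.\beta]K_2p$ is true and $p\to[\beta]K_2p$ is false. So (xiv) is not valid.

Now suppose there is a third agent, and put $\chi=\neg K_2p$. After $\alpha$, the formula $\chi$ is false at $(u,e)$ but true at its two $3$-successors $(u,f)$ and $(v,f)$. So $[\alpha](K_3\chi\to\chi)$ is false at $u$, although it follows from (iii) by generalization. Related failures for public announcements are studied in [2].

We therefore omit (xiv), and generalize over programs only before the axioms (iii)–(v) are used.

**Definition 4.7.** The *base system* $\mathbf B$ has the axioms (i), (ii), (vi)–(xiii) and (xv), and all three rules. We write $\vdash\varphi$ if $\varphi$ follows from theorems of $\mathbf B$ and instances of (iii)–(v) by modus ponens and the rules $\psi/K_i\psi$.

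### 4.4 Soundness, Completeness and Decidability

**Theorem 4.8.** *With the language and semantics of Section 4.2 and the system of Definition 4.7, the following are equivalent for every formula $\varphi$:*

- (a) $\vdash\varphi$;
- (b) $\models\varphi$;
- (c) *$\varphi$ holds at every state of every finite S5 model.*

*Moreover, it is decidable whether $\models\varphi$.*

Each of our derivations is also a derivation in the system of [5]. Hence we obtain the completeness theorem of that paper.

**Corollary 4.9.** *Under the conventions of Section 4.2, if $\models\varphi$ then $\varphi$ is derivable in the system of [5].*

Appendix A proves (a)⇒(b), and (b)⇒(c) is trivial. Appendix B proves (c)⇒(a), without using Appendix A, and then deduces decidability.

## 5 Conclusions

Completeness and decidability of DELWCA do not require the elimination of programs. The action model axioms carry labels into a product, and the program axioms repeat the semantic clauses. All that is needed about concurrency is observation (2), which already serves to define the semantics. The argument gives finite countermodels directly. It does not produce an equivalent epistemic formula, and reduction remains the tool for that purpose.

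## Appendix A. Soundness Proof

We first check that the theorems of $\mathbf B$ hold in *all* models. Both $K_i$ and $[\pi]$ quantify universally over successors, and these are again rooted models. So (i), (ii), (x) and the three rules are sound. Axioms (xi)–(xiii) and (xv) restate Definition 4.4.

In (vi)–(ix), both sides are true at $s$ if $\mathsf{pre}(e)$ fails there. Suppose it holds. Then (vi) says that $(s,e)$ has the valuation of $s$, and (vii) and (viii) are the Boolean clauses at $(s,e)$. Both sides of (ix) say that $\varphi$ holds at every state $(t,f)$ of the product with $sR_it$ and $e\sim_i f$.

Finally, all instances of (iii)–(v) hold in an S5 model, and modus ponens and $\psi/K_i\psi$ preserve truth at all states of a given model. Hence $\vdash\varphi$ implies $\models\varphi$. ∎

## Appendix B. Completeness Proof

**Definition B.1.** A *label* is a set $\Gamma$ of formulas that contains the theorems of $\mathbf B$ and satisfies

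$$\neg\varphi\in\Gamma\iff\varphi\notin\Gamma,\qquad\qquad \varphi\wedge\psi\in\Gamma\iff\varphi\in\Gamma\text{ and }\psi\in\Gamma.$$

A *labelled model* $(\mathcal M,\ell)$ is a model, not necessarily S5, with a label $\ell(s)$ at each state, such that $p\in\ell(s)$ iff $s\in V(p)$. We say that:

- $(\mathcal M,\ell)$ *respects* $\psi$ if, for all $i$ and $s$, we have $K_i\psi\in\ell(s)$ iff $\psi\in\ell(t)$ for every $t$ with $sR_it$. It respects a set of formulas if it respects each member.
- $\varphi$ is *correct* in $(\mathcal M,\ell)$ if, for all $s$, we have $\varphi\in\ell(s)$ iff $\mathcal M,s\models\varphi$.

**Lemma B.2 (Update).** *Suppose the preconditions of $\mathsf E$ are correct in $(\mathcal M,\ell)$. For each state $(s,e)$ of $\mathcal M\otimes\mathsf E$, put*

$$\ell'(s,e)=\{\varphi:[e]\varphi\in\ell(s)\}.$$

*Then, for all $s\in S$, $e\in\mathsf E$ and $\varphi$,*

$$[e]\varphi\in\ell(s)\quad\text{iff}\quad\mathcal M,s\models\mathsf{pre}(e)\ \text{ implies }\ \varphi\in\ell'(s,e). \tag{3}$$

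*Moreover, $(\mathcal M\otimes\mathsf E,\ell')$ is a labelled model, and it respects $\psi$ whenever $(\mathcal M,\ell)$ respects $[f]\psi$ for all $f\in\mathsf E$.*

*Proof.* If $\mathcal M,s\models\mathsf{pre}(e)$, then (3) is the definition of $\ell'$. Otherwise $\mathsf{pre}(e)\notin\ell(s)$, so $[e]\neg\neg\varphi\in\ell(s)$ by (vii). By generalization and (x), $\mathbf B$ proves $[e]\neg\neg\varphi\to[e]\varphi$. So both sides of (3) hold.

Now let $(s,e)$ be a state of the product, so that $\mathsf{pre}(e)\in\ell(s)$. The set $\ell'(s,e)$ contains the theorems of $\mathbf B$ by generalization. It satisfies the conditions on $p$, $\neg$ and $\wedge$ by (vi), (vii) and (viii), respectively. Finally,

$$\begin{aligned}
K_i\psi\in\ell'(s,e)
&\iff K_i[f]\psi\in\ell(s)\text{ whenever }e\sim_i f &&\text{by (ix)}\\
&\iff [f]\psi\in\ell(t)\text{ whenever }e\sim_i f\text{ and }sR_it &&\text{by hypothesis}\\
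&\iff \psi\in\ell'(t,f)\text{ for every }i\text{-successor }(t,f)\text{ of }(s,e) &&\text{by (3).}\quad∎
\end{aligned}$$

**Lemma B.3 (Truth).** *For every formula $\varphi$ there is a finite set $C$ of formulas such that $\varphi$ is correct in every labelled model that respects $C$.*

*Proof.* Call such a set a *support* of $\varphi$. Call a formula *good* if it has a support, and a program $\pi$ *good* if $[\pi]\varphi$ is good for every good $\varphi$. We show by induction on length that all formulas and programs are good.

1. *Formulas.* The empty set supports $p$, $\top$ and $\bot$. If $C$ supports $\varphi$ and $D$ supports $\psi$, then $C$ supports $\neg\varphi$, the set $C\cup D$ supports $\varphi\wedge\psi$, and $C\cup\{\varphi\}$ supports $K_i\varphi$. The formula $[\pi]\varphi$ is good because $\pi$ and $\varphi$ are.

2. *An action $(\mathsf E,e)$.* Each precondition is shorter than the action or is $\bot$, so it has a support. Let $P$ be the union of these supports. Given $\varphi$ with support $C$, consider a labelled model that respects the finite set
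$$P\cup\{[f]\psi : f\in\mathsf E,\ \psi\in C\}.$$
The preconditions are correct in it. By Lemma B.2 its labelled product with $\mathsf E$ respects $C$, so $\varphi$ is correct in the product. The right sides of (1) and (3) therefore agree, and $[e]\varphi$ is correct.

3. *Compound programs.* The equivalences (xi)–(xiii) and (xv) belong to every label, and they hold in every model by Definition 4.4. So the two sides of each have the same supports. It follows that sequences, sums and prefixings of good programs are good, and that a parallel composition $\rho$ is good if $Exp(\rho)$ is. If $\rho$ has a step, then by (2), $Exp(\rho)$ is built by sums and prefixing from programs shorter than $\rho$, so it is good. Otherwise $Exp(\rho)=\mathbf 0$, which is good by the argument of case 2, since its precondition has empty support. ∎

It remains to supply one labelled model. This is the usual finite construction for S5 (see [8]), in which programs play no part.

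**Lemma B.4.** *If $\nvdash\varphi$ and $C$ is finite, there is a finite labelled S5 model that respects $C$ and has a state whose label omits $\varphi$.*

*Proof.* We may assume $\varphi\in C$. Consistency refers to $\vdash$. Maximal consistent sets are labels, and by Lindenbaum's lemma every consistent formula belongs to one. Classify these sets by their intersection with the finite set $C\cup\{K_i\psi:i\in\mathcal A,\ \psi\in C\}$, and let $S$ contain one representative of each class. Put $\ell(s)=s$ and $V(p)=\{s:p\in s\}$. Let $sR_it$ mean that $s$ and $t$ contain the same formulas $K_i\psi$ with $\psi\in C$. This is a finite labelled S5 model. Since $\neg\varphi$ is consistent, some state omits $\varphi$.

Let $\psi\in C$. If $K_i\psi\in s$ and $sR_it$, then $K_i\psi\in t$, so $\psi\in t$ by (iii).

Suppose instead that $K_i\psi\notin s$. Let $\delta$ be the conjunction of those formulas $K_i\chi$ and $\neg K_i\chi$, for $\chi\in C$, that belong to $s$. By (iv), (v) and the distribution of $K_i$ over conjunction, $\vdash\delta\to K_i\delta$. If $\vdash\delta\to\psi$, then generalization and (ii) would give $\vdash\delta\to K_i\psi$, and hence $K_i\psi\in s$. So $\delta\wedge\neg\psi$ belongs to a maximal consistent set. The representative $t$ of that set satisfies $sR_it$ and $\psi\notin t$. ∎

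**Proof of Theorem 4.8.** For (c)⇒(a), suppose $\nvdash\varphi$. Take a support $C$ of $\varphi$ from Lemma B.3 and the model of Lemma B.4. In this finite S5 model $\varphi$ is correct, so it is false at a state whose label omits it.

Decidability follows by Harrop's argument [10]. Truth in a finite model is computable from Definition 4.4, since products of finite models are finite and each program has finitely many outcomes. It depends only on the proposition symbols occurring in $\varphi$, including those in preconditions and messages. Search in parallel for a derivation of $\varphi$ and for a finite S5 countermodel over these symbols. By the equivalence of (a) and (c), exactly one search succeeds. ∎
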